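\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ET}{ET}

\title{The Limits of Reshaping in Extreme Tensoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme tensoring reshapes $d$ parameters into an order-$p$ tensor and preconditions with a tensor product. The reshaping bijection, or \emph{tensor index}, is left to the user. We determine how much this choice can achieve. Our setting is online convex optimization on the cube, over long horizons, with deterministic momentum-free methods whose step sizes depend on squared gradients.

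For shape $n\times\dots\times n$ and an index chosen with knowledge of the gradients' second moments, the optimal worst-case ratio to AdaGrad's regret bound is $\Theta((2n/(n+1))^{p/2})$. At $n=2$ this is $d^{0.207\ldots}$. Sums of $r$ tensor products reduce it to $\exp(\Theta(p/r^2))$, up to factors polynomial in $p$ and $r$. For fixed $p$, the original update has ratio $\Theta((d/n)^{1/4})$ under the best index, and changing its exponent from $1/(2p)$ to $1/(p+1)$ makes the ratio polylogarithmic. For a uniformly random index, we determine the optimal expected regret for every vector of second moments, within a factor $2^{O(p)}$.
\end{abstract}

\section{Introduction}

Diagonal adaptive methods store one accumulator per parameter. The extreme tensoring method of Chen, Agarwal, Hazan, Zhang and Zhang \cite{chen} arranges $d=n^p$ parameters in a tensor and stores one accumulator per slice, for a total of $pn$. The parameters need not have a tensor shape of their own, since any bijection onto $[n]^p$ may be used. The accompanying regret bound exceeds that of AdaGrad by a data-dependent factor, which can be polynomial in $d$.

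This factor has three possible sources: the bijection, the update rule, and the product form itself. We separate them. We first let the optimizer choose its index with full knowledge of the gradient magnitudes, and find the loss that remains. It is exponential in the order $p$, with a base between $\sqrt{4/3}$ and $\sqrt2$ that we compute exactly. We then take a random index, which models parameters whose layout is unrelated to their gradients. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
{\bf Method} & {\bf Random index} & {\bf Best index}\\ \hline
Slice sums, exponent $1/(2p)$ \cite{chen} & $\Theta_p((d/n)^{1/2})$ & $\Theta_p((d/n)^{1/4})$\\ \hline
Slice sums, exponent $1/(p+1)$ & $\Theta_p((d/n)^{1/2})$ & $O_p((\log n)^{(p+1)/2})$\\ \hline
Best method of rank one & $\Theta_p((d/n)^{1/2})$ & $\Theta((2n/(n+1))^{p/2})$\\ \hline
Best method of rank $r$ & $\Theta_{p,r}((d/n)^{1/2})$ & $e^{\Theta(p/r^2)}$, up to $\mathrm{poly}(p,r)$\\ \hline
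\end{tabular}
\caption{Worst-case ratio to AdaGrad's regret bound for the methods of Definition~\ref{def:method}, with $d=n^p$, tuned learning rates and long horizons. Subscripts show what the constants depend on.}
\label{tab}
\end{table}

\subsection{Related work}

Our benchmark is diagonal AdaGrad \cite{duchi,mcmahan}.

\textbf{Factored preconditioners.} Adafactor \cite{adafactor}, Shampoo \cite{shampoo} and SM3 \cite{sm3} use a given tensor shape or cover of the parameters. SMMF \cite{smmf} reshapes into a nearly square matrix in order to minimize storage. Xie et al.\ \cite{xie} analyze structured preconditioners through the functional that we call $B(v,H)$. We know of no earlier regret bounds that optimize over the index or average over it. Our reduction from regret to $B(v,H)$ must handle fluctuating step sizes, and exploits them in the spirit of the counterexamples of Reddi, Kale and Kumar \cite{reddi}.

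\textbf{Relabeling toward a product.} The closest earlier result concerns factorial codes \cite{barlow}. Painsky, Rosset and Feder \cite[Theorem 1]{painsky} show that a distribution on $p$ bits can have total correlation $\Theta(p)$ under its best relabeling, and they study relabeling by sorting. Their example is one atom on a uniform background, and we use an example of this form. Their theorem already implies a loss exponential in $p$ for a single product with $n=2$. Regret leads to the $\chi^2$ divergence, for which we find the worst case within a constant factor for every shape, attain it online, and treat sums of products. Sorting has also been used to lower the tensor rank of network weights \cite{einsort}.

\paragraph{Our contributions:}
\begin{itemize}
\item For every shape, we determine within universal constants the worst-case cost of a tensor-product preconditioner under the best index.
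\item For equal mode sizes, we show that rank $r$ divides the exponent of this cost by $\Theta(r^2)$, up to polynomial factors in the cost.
\item For fixed order, we show that the best index takes the square root of the original method's worst-case ratio and can do no more. A different exponent removes the polynomial loss.
\item For a random index, we give an instance-by-instance formula for the optimal regret of tensor-product preconditioning, tight within $2^{O(p)}$.
\end{itemize}

\section{Preliminaries}

\subsection{Online optimization and second-moment methods}

The decision set is $[-1,1]^d$, and $x_1=0$. By convexity it suffices to treat linear losses, for which the regret is $\max_{x\in[-1,1]^d}\sum_{t\le T}g_t^\top(x_t-x)$. We identify a diagonal preconditioner with its diagonal. Operations on vectors are coordinatewise, and $0/0=0$.

A \emph{budget} is a vector $v\in(0,\infty)^d$. It is \emph{sorted} if $v[1]\ge\dots\ge v[d]$. We write $\Reg_T(\cM,v)$ for the worst regret of a method $\cM$ over sequences with $\sum_t g_t[k]^2\le v[k]$ for all $k$. Put
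\[
A(v)=\sum_k\sqrt{v[k]},\qquad V=\sum_k v[k].
\]
AdaGrad guarantees $2\sqrt2A(v)$, and random signs show that no method beats this by more than a constant factor. Tuned gradient descent guarantees $2\sqrt{dV}$.

\begin{definition}\label{def:method}
A \emph{second-moment method} is a deterministic rule
\[
x_{t+1}=\clip(x_t-g_t/H_t),
\]
where $\clip$ is the projection onto the cube and $H_t\ge0$ is any function of $t$, $v$ and $g_1^2,\dots,g_t^2$. We require $H_t[k]>0$ whenever $g_t[k]\ne0$.
\end{definition}

Memory is unrestricted, and learning-rate schedules and decayed accumulators are allowed. Momentum and randomized step sizes are not covered.

\subsection{Tensors and indexing conventions}

A \emph{shape} is a tuple $(d_1,\dots,d_p)$ with product $d$, where $p\ge2$ and all $d_i\ge2$. It is \emph{cubic} if all $d_i=n$. A tensor index is a bijection $\cI:[d]\to[d_1]\times\dots\times[d_p]$. We specify one by listing the cells in order, and we identify coordinates with their cells.

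A method has \emph{rank $r$ under $\cI$} if every $H_t$ is a sum of $r$ tensor products of nonnegative vectors. Then $H_t/\Tr H_t$ is a mixture of $r$ product distributions.

Let $S_t^{(i)}[j]=\sum_{s\le t}\sum_{I:I_i=j}g_s[I]^2$ be the slice sums. We denote by $\ET(a)$ the rank-one method
\[
H_t[I]=\eta_t^{-1}\prod_{i=1}^pS_t^{(i)}[I_i]^a .
\]
The method of \cite{chen}, with projection, is $\ET(1/(2p))$. It also has a stabilizer $\varepsilon$, added to the product in its pseudocode and to each slice sum in its analysis. We take $\varepsilon=0$ unless stated otherwise.

\section{Preconditioning with a sorted index}

Algorithm~\ref{alg} attains the optimal ratios in Table~\ref{tab}. It fixes a positive probability distribution $\beta$, the \emph{profile}, on $U=[d_1]\times\dots\times[d_{p-1}]$, and adapts only the last mode.

\begin{algorithm}[h]
\caption{Extreme tensoring with a fixed profile}\label{alg}
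\begin{algorithmic}[1]
\State {\bf Input:} tensor index $\cI$, profile $\beta$ on $U$
\State Set $x_1=0$ and $S[j]=0$ for $j\in[d_p]$
\For{$t=1,\dots,T$}
\State Observe $g_t$ and view it through $\cI$ as an array on $U\times[d_p]$
\State $S[j]\gets S[j]+\sum_{u\in U}g_t[u,j]^2/\beta[u]$ for all $j$
\State $H_t[u,j]\gets\beta[u]\sqrt{S[j]/2}$
\State $x_{t+1}\gets\clip(x_t-g_t/H_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Three points deserve comment.
\begin{itemize}
\item The algorithm stores $d_p$ accumulators and has no learning rate. If $\beta$ is a mixture of $r$ product distributions, the method has rank $r$.
\item Our indices and profiles depend only on the shape and the rank. The guarantees are for sorted budgets, so the only side information is the order of the second moments.
\item This side information is substantial, since an arbitrary permutation is expensive to store unless the parameters are already laid out in that order. The main purpose of the algorithm is to show that the lower bounds are tight.
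\end{itemize}

\section{Regret analysis}

\subsection{Statement and discussion of the bounds}

All upper bounds hold for every $T$. All lower bounds hold for every
\[
T\ge T_0(v):=4dV/\min_kv[k].
\]
For $m\ge2$ and $q\in(0,1)$, define
\[
\psi_m(q)=\frac1{m^2}\Big(\frac1q+\frac{(m-1)^2}{1-q}\Big)=1+\frac{(q-1/m)^2}{q(1-q)},
\]
and for a shape $(d_1,\dots,d_p)$ define
\[
\Gamma=\min_{q\in(0,1)^p}\max\Big\{\prod_{i}\frac1{q_i},\ \prod_i\psi_{d_i}(q_i)\Big\}.
\]
Let $v^\circ=(d^2,1,\dots,1)$. Note that $A(v^\circ)\le2d$ and $T_0(v^\circ)\le8d^3$.

\begin{theorem}[Best index, rank one]\label{thm:one}
Fix any shape, with its largest mode listed last.
\begin{enumerate}
\item[(a)] Every rank-one method, under any index, has $\Reg_T(\cM,v^\circ)\ge\frac18\sqrt\Gamma\,A(v^\circ)$.
\item[(b)] For some index and product profile, Algorithm~\ref{alg} has regret at most $17\sqrt\Gamma\,A(v)$ for every sorted $v$.
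\item[(c)] We have $(4/3)^p\le\Gamma\le2^p$. For a cubic shape, $\Gamma=(2n/(n+1))^p$.
\end{enumerate}
\end{theorem}

A constant ratio to AdaGrad therefore forces bounded order, and hence a mode of size $d^{\Omega(1)}$. At the other extreme, $n=2$, the ratio is $\Theta(d^{\frac12\log_2(4/3)})$.

The hard budget $v^\circ$ is handled by a sum of two products, so it is natural to ask what higher rank achieves in general.

\begin{theorem}[Best index, rank $r$]\label{thm:r}
Fix a cubic shape and $r\ge1$.
\begin{enumerate}
\item[(a)] There is a sorted budget $v$ on which every rank-$r$ method, under any index, has
\[
\Reg_T(\cM,v)\ge\frac{e^{0.03\,p/r^2}}{20\,r^{3/2}}\,A(v).
\]
\item[(b)] For some index and some profile that is a mixture of $r$ product distributions, Algorithm~\ref{alg} has regret at most $3\,r^{1/2}p^{3/2}e^{4p/r^2}A(v)$ for every sorted $v$.
\end{enumerate}
\end{theorem}

Thus a ratio polynomial in $p$ requires rank $\Omega(\sqrt{p/\log p})$, and this rank suffices. The lower bounds in both theorems hold even if the method changes its index in every round.

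We turn to updates based on slice sums.

\begin{theorem}[Best index, slice sums]\label{thm:et}
Fix a cubic shape.
\begin{enumerate}
\item[(a)] For every index, learning-rate schedule and $\varepsilon\ge0$ (in either position),
\[
\Reg_T(\ET(1/(2p)),v^\circ)\ge\tfrac1{10}(d/n)^{1/4}A(v^\circ).
\]
For $\varepsilon=0$ and any $0<a\le2/(p+1)$, the regret of $\ET(a)$ on $v^\circ$ is at least $2^{-p/2-3}\,d^{|1-(p+1)a|/2}A(v^\circ)$.
\item[(b)] List the cells in increasing order of $\max_iI_i$. For every sorted $v$, with constant learning rates depending on $v$,
\begin{align*}
\Reg_T(\ET(1/(2p)),v)&\le3\cdot4^p\,(d/n)^{1/4}A(v),\\
\Reg_T(\ET(1/(p+1)),v)&\le2\sqrt{p+1}\,\big(8(1+\ln n)\big)^{(p+1)/2}A(v).
\end{align*}
\end{enumerate}
\end{theorem}

For fixed $p$, the exponent $1/(p+1)$ is the only one in this range that avoids a polynomial loss. It is also the right exponent for a random index. Write $\alpha=1/(p+1)$, and for sorted $v$ define
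\[
\Phi(v)=\min_{0\le m\le d}\bigg(\sum_{k\le m}v[k]^\alpha+\Big(d\sum_{k>m}v[k]\Big)^\alpha\bigg)^{(p+1)/2},
\qquad
\deff=\frac{V^2}{\sum_kv[k]^2}.
\]

\begin{theorem}[Random index]\label{thm:rand}
Fix a cubic shape and a sorted budget $v$.
\begin{enumerate}
\item[(a)] Draw $\cI$ uniformly at random, and let $\cM_\cI$ be any rank-$r$ method under $\cI$. Then
\[
\E\Reg_T(\cM_\cI,v)\ge r^{-p/2}\max\Big\{2^{-p-3}\,\Phi(v),\ \tfrac14e^{-pn/(2\deff)}\sqrt{dV}\Big\}.
\]
\item[(b)] Under every index, $\ET(\alpha)$ with a constant learning rate depending on $v$ has regret at most $2\sqrt{p+1}\,\Phi(v)$.
\end{enumerate}
\end{theorem}

For rank one, a random index is therefore as bad as the worst index on \emph{every} budget, within a factor $2^{O(p)}$. The second bound in (a) has no such factor. If the effective number $\deff$ of active coordinates is at least the number $pn$ of accumulators, rank-one methods gain only a constant over gradient descent.

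\subsection{From regret to approximation}

We begin with the usual bound for adaptive methods \cite{duchi,mcmahan}.

\begin{lemma}\label{lem:up}
If $H_t$ is coordinatewise nondecreasing in $t$, the regret is at most
\[
2\Tr H_T+\frac12\sum_{t,k}\frac{g_t[k]^2}{H_t[k]}.
\]
Hence, if the trace is at most $X$ and the double sum is at most $Y$, then rescaling all $H_t$ by $\frac12\sqrt{Y/X}$ gives regret at most $2\sqrt{XY}$.
\end{lemma}
\begin{proof}
Clipping is nonexpansive, so in each coordinate
\[
g_t(x_t-x)\le\tfrac12H_t\big((x_t-x)^2-(x_{t+1}-x)^2\big)+\frac{g_t^2}{2H_t}.
\]
Sum by parts and use $(x_t-x)^2\le4$.
\end{proof}

We also use the following integral comparison. If $0=S_0\le S_1\le\dots\le S_T$ and $0<\theta\le1$, then
\begin{equation}\label{eq:int}
\sum_t\frac{S_t-S_{t-1}}{S_t^{1-\theta}}\le\frac{S_T^\theta}\theta .
\end{equation}

For positive $H$, define
\[
B(v,H)^2=\Tr H\cdot\sum_k\frac{v[k]}{H[k]}=\sum_k\frac{v[k]}{b[k]},\qquad b=\frac H{\Tr H}.
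\]
The next lemma shows that varying the preconditioner over time cannot circumvent a lower bound on $B$.

\begin{lemma}\label{lem:low}
Let $T\ge T_0(v)$, and let $H_1,\dots,H_T$ be the preconditioners that a second-moment method $\cM$ uses when $g_t^2=v/T$ in every round. Then
\[
\Reg_T(\cM,v)\ge\tfrac14\min\Big\{\min_tB(v,H_t),\ \sqrt{dV}\Big\}.
\]
\end{lemma}
\begin{proof}
The $H_t$ do not depend on the signs of the gradients, and regret is additive over coordinates. We may therefore choose the signs in each coordinate separately. Fix a coordinate and suppress its name. Put $\gamma=\sqrt{v/T}$, $\sigma_t=\gamma/H_t$ and $M=\sqrt{vT}$. With $g_t=s_t\gamma$, the update is $x_{t+1}=\clip(x_t-s_t\sigma_t)$.

\emph{Large steps.} Let $s_t$ be the sign of $x_t$, with either sign at $0$. The regret against $0$ is $\gamma\sum_t|x_t|$. Since $|x_t|+|x_{t+1}|\ge\min(\sigma_t,1)$, it is at least
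\[
\frac1{2T}\sum_{t<T}\min(v/H_t,M).
\]

\emph{Small steps.} Draw the signs independently with mean $w_t=\frac12\min(1,1/(\sigma_tT))$. Couple them with independent unbiased signs $s_t'\le s_t$, which produce iterates $x_t'$. By symmetry $\E x_t'=0$. By nonexpansiveness,
\[
\E|x_t-x_t'|\le\sum_{l<t}\sigma_lw_l\le\tfrac12 .
\]
The sign $s_t$ is independent of $x_t$, so the expected regret against $-1$ is
\[
\gamma\sum_tw_t(\E x_t+1)\ge\frac1{4T}\sum_t\min(H_t,M).
\]
Some realization of the signs attains this value.

The better of the two choices is at least their average with weights $\frac13$ and $\frac23$. It thus gives regret at least $\frac1{6T}\sum_{t<T}\min(H_t+v/H_t,M)$.

Now sum over coordinates. In each of them $M\ge2\sqrt{dV}$, and $\sum_k(H_t[k]+v[k]/H_t[k])\ge2B(v,H_t)$. The claim follows because $(T-1)/(6T)\ge1/8$ for $T\ge4$.
\end{proof}

A constant $H$ has rank one and satisfies $B(v,H)=\sqrt{dV}$. Consequently, if $B(v,H)\ge R$ for all positive $H$ of rank $r$, every rank-$r$ method has regret at least $R/4$.

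Both upper bounds for Algorithm~\ref{alg} come from the following lemma.

\begin{lemma}\label{lem:layer}
Partition $U$ into layers $U_0,U_1,\dots$ such that $|U_0|=1$ and
\[
|U_w|\le c\,d_p|U_{w-1}|\quad(w\ge1),\qquad\sum_{u\in U_w}\frac1{\beta[u]}\le\Lambda|U_w|^2\quad(w\ge0).
\]
List the cells $(u,j)$ first by the layer of $u$ and then by $j$. For every sorted $v$, Algorithm~\ref{alg} has regret at most $2\sqrt2(1+c)\sqrt\Lambda\,A(v)$.
\end{lemma}
\begin{proof}
Let $S$ be the final accumulator. By Lemma~\ref{lem:up} and \eqref{eq:int} with $\theta=\frac12$, the regret is at most $2\sqrt2\sum_j\sqrt{S[j]}$. Let $h_{w,j}$ be the maximum of $\sqrt v$ on the block $U_w\times\{j\}$. Then $S[j]\le\Lambda\sum_w|U_w|^2h_{w,j}^2$, so
\[
\sum_j\sqrt{S[j]}\le\sqrt\Lambda\sum_{w,j}|U_w|h_{w,j}.
\]
Let $m_w$ be the sum of $\sqrt v$ over $U_w\times[d_p]$. The terms with $w=0$ sum to $m_0$.

Fix $w\ge1$. For $j\ge2$, the term $|U_w|h_{w,j}$ is at most the sum of $\sqrt v$ over the preceding block, which has the same size. These terms total at most $m_w$. For $j=1$, we have $|U_w|h_{w,1}\le c\,d_p|U_{w-1}|h_{w,1}\le c\,m_{w-1}$. The whole sum is therefore at most $(1+c)A(v)$.
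\end{proof}

\subsection{The best index}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) Let $b=\bigotimes_ib_i$ be a positive product distribution. Let $q_i$ be the mass that $b_i$ gives to the $i$th digit of $\cI(1)$. Cauchy--Schwarz on the other digits gives $\sum_j1/b_i[j]\ge d_i^2\psi_{d_i}(q_i)$. Hence
\[
B(v^\circ,b)^2\ge\max\Big\{\frac{d^2}{b[\cI(1)]},\ \sum_I\frac1{b[I]}\Big\}\ge d^2\,\Gamma .
\]
Apply Lemma~\ref{lem:low} and $A(v^\circ)\le2d$.

(b) Let $q$ attain $\Gamma$, and write $\psi_i=\psi_{d_i}(q_i)$. Reorder the first $p-1$ modes so that those with $q_i\psi_i\le1$ come first. Let $\beta=\bigotimes_{i<p}\beta_i$, where $\beta_i$ gives mass $q_i$ to digit $1$ and is uniform on the other digits.

For $0\le w<p$, let $Q_w=\{u\in U:u_i=1\text{ for all }i>w\}$. This box has size $N_w=d_1\cdots d_w$, and
\[
\sum_{u\in Q_w}\frac1{\beta[u]}=N_w^2\,c_w,\qquad c_w=\prod_{i\le w}\psi_i\prod_{w<i<p}\frac1{q_i}.
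\]
Since $c_w/c_{w-1}=q_w\psi_w$, the sequence $c_w$ first decreases and then increases. Thus $c_w\le\max(c_0,c_{p-1})\le\Gamma$, where the last step uses $1/q_p\ge1$ and $\psi_p\ge1$.

Take $U_0=Q_0$ and $U_w=Q_w\setminus Q_{w-1}$. Then $N_w/2\le|U_w|\le N_w$, so Lemma~\ref{lem:layer} applies with $c=2$ and $\Lambda=4\Gamma$. The resulting constant is $12\sqrt2<17$.

(c) Taking all $q_i=\frac12$ gives $\Gamma\le2^p$. For the lower bound, we claim that $\psi_m(q)/q^2\ge(4/3)^3$. If $q\le\frac12$, this follows from $\psi_m\ge1$. Otherwise $\psi_m(q)\ge\psi_2(q)=1/(4q(1-q))$, and $q^3(1-q)\le27/256$. Bounding the maximum in the definition of $\Gamma$ below by the geometric mean with weights $\frac23,\frac13$ gives $\Gamma\ge(4/3)^p$.

For a cubic shape, both $1/q$ and $\psi_n(q)$ are log-convex, the latter as a sum of log-convex functions. Replacing each $q_i$ by their mean therefore increases neither product. At $q^*=(n+1)/(2n)$ we have $\psi_n(q^*)=1/q^*$. To the left of $q^*$ the function $1/q$ is larger. To the right $\psi_n$ is larger, because it is convex with its minimum at $1/n<q^*$. Hence $\Gamma=(1/q^*)^p$.
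\end{proof}

For higher rank, we show that one product distribution cannot be spread over sets of very different sizes. The following inequality quantifies this.

\begin{lemma}\label{lem:renyi}
Let $\pi$ be a product distribution on $[n]^p$, let $0<\tau<1$, and put $\lambda=\tau/\log_2n$. Then
\[
\sum_I\pi[I]^{1+\lambda}\cdot\sum_I\pi[I]^{1-\lambda}\le e^{p\tau^2}.
\]
\end{lemma}
\begin{proof}
Both sums factor over the modes, so consider a single mode. Let $\ell=\log_2n\ge1$. Let $Y,Y'$ be independent copies of $-\ln\pi[J]$, where $J\sim\pi$. Then $Y\ge0$, and $\E e^{Y/\ell}\le(\E e^Y)^{1/\ell}\le n^{1/\ell}=2$. It follows that
\[
\E\cosh\big((Y-Y')/\ell\big)=\E e^{Y/\ell}\,\E e^{-Y/\ell}\le2 .
\]
The product of the two sums equals $\E\cosh(\tau(Y-Y')/\ell)$. Since $\cosh(\tau z)-1\le\tau^2(\cosh z-1)$, it is at most $1+\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
(a) Put $K_l=\lceil d^{l/r}\rceil$ for $0\le l\le r$, and define
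\[
\sqrt{v[k]}=\sum_{l=0}^r\frac{\mathbf 1\{k\le K_l\}}{K_l}.
\]
This budget is sorted and positive, with $A(v)=r+1$. Let $b$ be a positive mixture of $r$ product distributions under any index, and put $L=B(v,b)^2$.

For each $l$ we have $\sum_{k\le K_l}1/b[k]\le LK_l^2$. By Markov's inequality, $b\ge1/(2LK_l)$ on at least $K_l/2$ cells. A mixture is pointwise at most the maximum of its components. So some component is at least $1/(2LK_l)$ on at least $K_l/(2r)$ cells.

There are $r+1$ values of $l$, so one component $\pi$ serves two of them. Call the corresponding sizes $K\le K'$, and note that $K'/K\ge d^{1/r}/2$. Lemma~\ref{lem:renyi} gives
\[
e^{p\tau^2}\ge\frac K{2r}(2LK)^{-1-\lambda}\cdot\frac{K'}{2r}(2LK')^{-1+\lambda}
=\frac{(K'/K)^\lambda}{16r^2L^2}\ge\frac{2^{p\tau/r}}{32r^2L^2}.
\]
Take $\tau=(\ln2)/(2r)$. Then
\[
B(v,b)\ge\frac{\exp\big(p(\ln2)^2/(16r^2)\big)}{32^{1/4}\sqrt r}\ge\frac{e^{0.03\,p/r^2}}{5r^{3/2}}\,A(v),
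\]
and Lemma~\ref{lem:low} completes the proof.

(b) Put $P=p-1$. Let $U_w$ consist of the $u\in[n]^P$ with exactly $w$ digits different from $1$. Then $|U_w|=\binom Pw(n-1)^w\le Pn|U_{w-1}|$, so we may take $c=P$.

We space $r$ Bernoulli parameters evenly in the Fisher metric, as is customary in universal coding \cite{rissanen}. For $s\in[r]$, set $\theta_s=(2s-1)\pi/(4r)$ and $q_s=\sin^2\theta_s$. Let $\nu_s$ give mass $1-q_s$ to digit $1$ and be uniform on the other digits. The profile is $\beta=\frac1r\sum_s\nu_s^{\otimes P}$.

Fix $w$ and write $w/P=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. Choose $s$ with $|\varphi-\theta_s|\le\pi/(4r)$. Since $\sin2\theta_s\ge1/r$, we have $0\le\sin(\varphi+\theta_s)\le(1+\pi/4)\sin2\theta_s$. Bounding the Bernoulli relative entropy by the $\chi^2$ divergence,
\[
D(w/P\,\|\,q_s)\le\frac{(w/P-q_s)^2}{q_s(1-q_s)}
=\frac{4\sin^2(\varphi-\theta_s)\sin^2(\varphi+\theta_s)}{\sin^22\theta_s}\le\frac8{r^2}.
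\]
The law $\mathrm{Bin}(P,w/P)$ has a mode at $w$, so it gives $w$ probability at least $1/p$. Changing the parameter to $q_s$ multiplies this probability by $e^{-PD(w/P\|q_s)}$. Therefore $\beta(U_w)\ge e^{-8p/r^2}/(rp)$.

The profile is constant on each layer, so $\sum_{u\in U_w}1/\beta[u]=|U_w|^2/\beta(U_w)$. Apply Lemma~\ref{lem:layer} with $\Lambda=rp\,e^{8p/r^2}$.
\end{proof}

\subsection{Slice sums and random indices}

Let $\bar S^{(i)}[j]=\sum_{I:I_i=j}v[I]$ be the slice sums of the budget.

\begin{lemma}\label{lem:et}
For a cubic shape and any index, with suitable constant learning rates,
\begin{align*}
\Reg_T(\ET(1/(2p)),v)&\le2\sqrt{2A(v)X},& X&=\prod_i\sum_j\bar S^{(i)}[j]^{1/(2p)},\\
\Reg_T(\ET(\alpha),v)&\le2\sqrt{p+1}\,Z^{(p+1)/2},& Z&=\max_i\sum_j\bar S^{(i)}[j]^{\alpha}.
\end{align*}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:up} to the preconditioners with $\eta_t=1$.

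The first bound is the theorem of \cite{chen}. Here $\Tr H_T\le X$. Also $H_t^2\ge\sum_{s\le t}g_s^2$, so \eqref{eq:int} bounds the double sum by $2A(v)$.

For the second, $\Tr H_T\le Z^p$. H\"older's inequality, the identity $p\alpha=1-\alpha$ and \eqref{eq:int} give
\[
\sum_{t,I}\frac{g_t[I]^2}{\prod_iS_t^{(i)}[I_i]^\alpha}
\le\prod_i\bigg(\sum_{t,j}\frac{S_t^{(i)}[j]-S_{t-1}^{(i)}[j]}{S_t^{(i)}[j]^{1-\alpha}}\bigg)^{1/p}\le(p+1)Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:et}]
(a) Let $g_t^2=v^\circ/T$. In each mode, the slice through $\cI(1)$ has between $dn$ and $2dn$ times the sum of any other slice. So any two entries of $H_t$ have ratio at most $(2dn)^{ap}=2^{ap}d^{a(p+1)}$. A stabilizer can only reduce this ratio. Hence
\[
B(v^\circ,H_t)^2\ge d\min_I H_t[I]\cdot\frac{d^2}{\max_I H_t[I]}\ge2^{-ap}\,d^2\,d^{1-a(p+1)}.
\]
For $a=1/(2p)$, this says $B\ge d\,(d/(2n))^{1/4}$.

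Now let $\varepsilon=0$. At least $(n-1)^p\ge2^{-p}d$ cells share no slice with $\cI(1)$. At each of them, $H_t$ is smaller than $H_t[\cI(1)]$ by a factor of at least $d^{a(p+1)}$. Hence also
\[
B(v^\circ,H_t)^2\ge H_t[\cI(1)]\sum_I\frac1{H_t[I]}\ge2^{-p}\,d^2\,d^{a(p+1)-1}.
\]
For $0<a\le2/(p+1)$, both lower bounds on $B^2$ are at most $d^3\le dV$. Lemma~\ref{lem:low} now gives the claims.

(b) By homogeneity assume $A(v)=1$. Since $v$ is sorted, $v[k]\le k^{-2}$. A cell with largest digit $m$ has position at least $(m-1)^p+1\ge(m/2)^p$, so its budget is at most $4^pm^{-2p}$.

All cells of the slice $I_i=j$ have $m\ge j$, and at most $N^{p-1}$ of them have $m\le N$. Summing over the ranges $2^lj\le m<2^{l+1}j$ gives
\[
\bar S^{(i)}[j]\le4^p\sum_{l\ge0}(2^{l+1}j)^{p-1}(2^lj)^{-2p}\le8^pj^{-(p+1)}.
\]
Therefore $Z\le8(1+\ln n)$. Also $\sum_{j\le n}j^{-(p+1)/(2p)}\le4n^{(p-1)/(2p)}$ for $p\ge2$, so $X\le12^p(d/n)^{1/2}$. Apply Lemma~\ref{lem:et}.
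\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
(b) Fix $m$, and split every slice sum into the coordinates $k\le m$ and the rest. Use subadditivity of $x^\alpha$ on the first part and concavity on the second:
\[
\sum_j\bar S^{(i)}[j]^\alpha\le\sum_{k\le m}v[k]^\alpha+n^{1-\alpha}\Big(\sum_{k>m}v[k]\Big)^\alpha .
\]
Since $n^{1-\alpha}=d^\alpha$, we get $Z^{(p+1)/2}\le\Phi(v)$. Lemma~\ref{lem:et} applies.

(a) Let $R(\cI)$ be the infimum of $B(v,b)$ over positive product distributions $b$. A mixture of $r$ products $\bigotimes_i\pi_i^s$ is pointwise at most $r^p\bigotimes_i(\frac1r\sum_s\pi_i^s)$. By Lemma~\ref{lem:low}, a rank-$r$ method thus has regret at least $\frac14r^{-p/2}R(\cI)$. It remains to bound $\E R$.

Let $\mu$ be a positive distribution on $[d]$, and let $\mu^{(i)}$ be its $i$th marginal under $\cI$. For a product distribution $b$, the inequalities of Jensen and Gibbs give
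\[
\ln\sum_k\frac{v[k]}{b[\cI(k)]}
\ge\sum_k\mu[k]\ln\frac{v[k]}{\mu[k]\,b[\cI(k)]}
\ge\sum_k\mu[k]\ln\frac{v[k]}{\mu[k]\prod_i\mu^{(i)}[\cI(k)_i]} .
\]
The right side does not involve $b$. Two distinct coordinates share their $i$th digit with probability $(d/n-1)/(d-1)\le1/n$. Hence $\E\,\mu^{(i)}[\cI(k)_i]\le\mu[k]+1/n$, and another use of Jensen's inequality gives
\begin{equation}\label{eq:dual}
2\ln\E R\ \ge\ \E\ln R^2\ \ge\ \sum_k\mu[k]\ln\frac{v[k]}{\mu[k]\,(\mu[k]+1/n)^p}.
\end{equation}

First take $\mu=v/V$. By concavity of the logarithm, the right side of \eqref{eq:dual} is at least
\[
\ln V-p\ln(1/\deff+1/n)\ge\ln(dV)-pn/\deff .
\]
This proves the second bound.

Next take $\mu[k]=\min\{v[k]^\alpha/z,\ d\,v[k]/z^{p+1}\}$, where $z>0$ is chosen by continuity so that $\mu$ sums to $1$. Then
\[
\mu[k](\mu[k]+1/n)^p\le2^p\max\{\mu[k]^{p+1},\ \mu[k]/d\}\le2^pv[k]/z^{p+1}.
\]
By \eqref{eq:dual}, $(\E R)^2\ge2^{-p}z^{p+1}$.

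The first term attains the minimum defining $\mu[k]$ exactly when $v[k]^\alpha\ge z/n$, and this holds on a prefix $k\le m$. Since $\mu$ sums to $1$, we have $\sum_{k\le m}v[k]^\alpha\le z$ and $d\sum_{k>m}v[k]\le z^{p+1}$. Thus $\Phi(v)^2\le(2z)^{p+1}$, and $\E R\ge2^{-p-1/2}\Phi(v)$.
\end{proof}

\section{Examples}

\subsection{The worst case for a random index}

We now derive the middle column of Table~\ref{tab}. Let $v[k]=1$ for $k\le n$ and $v[k]=d^{-2}$ otherwise, so that $A(v)\le n+1$. The function $m+(d(n-m))^\alpha$ is concave on $[0,n]$ and equals $n$ at both ends. Hence $\Phi(v)\ge n^{(p+1)/2}\ge\frac12(d/n)^{1/2}A(v)$, and Theorem~\ref{thm:rand}(a) gives all four lower bounds.

For the upper bounds, let $v$ be any sorted budget. Concavity gives
\[
\sum_j\bar S^{(i)}[j]^{1/(2p)}\le n^{1-1/p}A(v)^{1/p},
\]
so $X\le(d/n)A(v)$ in Lemma~\ref{lem:et}. This handles $\ET(1/(2p))$, and with it the last two rows. For $\ET(\alpha)$, take $m=n$ in the definition of $\Phi$. Each of the two summands is at most $((d/n)A(v)^2)^\alpha$: the first by concavity, and the second because $\sqrt{v[k]}\le A(v)/n$ for $k>n$. Thus $\Phi(v)\le2^{(p+1)/2}(d/n)^{1/2}A(v)$.

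\subsection{The cost comes from the product form}

The lower bounds for the best index are not caused by a shortage of memory. Split a sorted budget into the blocks $W_l=[d]\cap[2^l,2^{l+1})$. On each block use the scalar preconditioner $(S_l/(2|W_l|))^{1/2}$, where $S_l$ accumulates the block's squared gradients. By Lemma~\ref{lem:up} and \eqref{eq:int}, the regret is at most
\[
2\sqrt2\sum_l2^l\sqrt{v[2^l]}\le4\sqrt2\,A(v).
\]
So $O(\log d)$ accumulators give a constant ratio on sorted budgets. With $n=2$, a tensor product has the same order of size, yet it loses $\Omega(d^{0.207})$ under every index and every second-moment update rule.

\section{Conclusion}

For deterministic second-moment methods on the cube, we have determined what the tensor index can achieve in the worst case. Under the best index, a tensor product costs a factor $\Theta(\sqrt\Gamma)$, which is exponential in the order. For cubic shapes, rank $r$ divides that exponent by $\Theta(r^2)$, up to polynomial factors. At fixed order, the remaining polynomial loss of the original update is due to its exponent. Under a random index, no rank-one update improves on the exponent $1/(p+1)$ by more than $2^{O(p)}$ on any budget. The exact constant in the rank-$r$ exponent remains open, as does the effect of momentum or randomized step sizes.

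\end{document}
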